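\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Growth of unbounded stabilizing controls]{Lower bounds on the growth of unbounded stabilizing controls for bilinear and low-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lai and Motta proved that a locally Lipschitz system which is globally asymptotically controllable to the origin by unbounded controls remains so under a constraint $|u|\le\sigma(|x|)$, for some continuous function $\sigma$ that may diverge at zero. We show that this divergence can be arbitrarily fast in two narrow classes: inhomogeneous bilinear systems with two inputs, in dimension nine (seven if one input is nonnegative), and single-input polynomial systems of fixed degree in dimension three. Each example contains two real parameters, chosen according to the growth to be exceeded. In the plane, for every tower of exponentials we give a polynomial system with integer coefficients and one nonnegative input for which that tower is insufficient. For polynomial systems on the line with a semialgebraic control cone, a power of $1/|x|$ always suffices.
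\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the size of the controls needed to drive to the origin a system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m u_i f_i(x),\qquad x\in\R^n,\quad u\in U,
\end{equation}
where $f_0,\dots,f_m$ are polynomial vector fields and $U\subseteq\R^m$ is a closed cone. The controls are allowed to diverge as the state tends to the origin, and we prove lower bounds on how fast they must do so.

\vskip 0.2 truecm
The classical links between global asymptotic controllability (GAC), control Lyapunov functions and sample stabilizability \cite{S83,CLSS,R00,KT04} concern velocities that stay bounded near the target. Building on \cite{LMR,LM21}, Lai and Motta \cite{LM} treated unbounded controls by comparing the system with an impulsive extension whose control set is compact. Every system \eqref{sys} with nonzero dynamics satisfies their hypotheses. The first step of that comparison is \cite[Theorem 2.5]{LM}: a GAC system is also GAC under a constraint
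\begin{equation}\label{constraint}
|u(t)|\le\sigma(|x(t)|),
\end{equation}
for some continuous $\sigma:(0,+\infty)\to(0,+\infty)$. The function $\sigma$ comes from a compactness argument. In the example $\dot x=x-x^3u$ of \cite[Section 5]{LM} it is of order $r^{-2}$. In view of the \L ojasiewicz inequality, one might expect a power bound for all polynomial systems, or at least for those of very low degree or dimension.

\vskip 0.2 truecm
A power bound does hold for linear systems, for homogeneous bilinear systems, and for $n=1$ with $U$ semialgebraic (Proposition \ref{Ptame}). We show that it fails badly just outside these classes. Let $\sigma$ be any continuous nonincreasing function diverging at zero.

\vskip 0.1 truecm
{\bf (a)} {\em Degree one} (Theorem \ref{Tbil}). There is a GAC bilinear system
$$
\dot x=Ax+u_1B_1x+u_2(B_2x+b)
$$
such that, from an open dense set of initial points, no trajectory obeying \eqref{constraint} tends to the origin. One can take $n=9$ and $U=\R^2$, or $n=7$ and $U=\R\times[0,+\infty)$. The system has an explicit descent rate, which does not depend on $\sigma$.

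\vskip 0.1 truecm
{\bf (b)} {\em Dimension three} (Theorem \ref{T3}). There is a GAC system \eqref{sys} with $n=3$, $U=\R$ and degree at most $38$ such that, for {\em every} sufficiently small $r$, going from $(1,0,0)$ to the sphere of radius $r$ requires a control with $\|u\|_\infty>\sigma(r)$.

\vskip 0.1 truecm
{\bf (c)} {\em Dimension two} (Theorem \ref{T2}). For every $k\ge1$ there is a GAC system \eqref{sys} with $n=2$, $U=[0,+\infty)$ and integer coefficients, for which no trajectory tends to the origin if $u$ is bounded by the $k$-fold exponential of $1/|x|$.

\vskip 0.2 truecm
These bounds apply to open loop controls, and no speed of convergence is prescribed. They therefore pass to all sample stabilizing feedbacks, continuous or not (Proposition \ref{Pfeed} and Remark \ref{Rfeed}). The systems in (a) and (b) belong to fixed families with two real parameters, and the parameters are chosen according to $\sigma$. We do not claim that the dimensions in (a) are minimal, and we do not know whether towers of exponentials always suffice in the plane.

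\vskip 0.2 truecm
The closest lower bounds on stabilizing controls known to us are the estimates of Christopherson and Jafari \cite{CJ}. They concern feedbacks that vanish at the equilibrium and achieve a prescribed openness rate of the closed loop, and they give power laws when the rates involved are powers. For equations without controls, Gasanov \cite[Theorem 11.1]{G} found globally asymptotically stable cubic and quartic fields on $\R^5$ with no Lyapunov function definable in an exponentially bounded o-minimal structure.

Three ideas used below are classical. Extremely well approximable numbers were used by Vijayaraghavan \cite{V} to obtain arbitrary growth in algebraic differential equations; see also \cite{BP}. The possibility of having good approximations at {\em all} scales, once two parameters are available, is due to Khintchine \cite{K}, and Lemmas \ref{Lfreq} and \ref{Lpar} are versions of his construction. Finally, (c) exploits exponential transitions of the kind familiar from semi-hyperbolic corners of polycycles \cite{I}. What has to be added here is a mechanism that works against every admissible control and still leaves the system controllable from every initial point.

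\vskip 0.2 truecm
Section \ref{s2} contains the definitions, a criterion for GAC and the positive results. Sections \ref{s3}, \ref{s4} and \ref{s5} prove (a), (b) and (c), and are independent of one another.

\subsection{Notations}
We write $|x|$ for the Euclidean norm of a vector, $|I|$ for the Lebesgue measure of a set $I\subset\R$, and $\|a\|_\Z$ for the distance from $a\in\R$ to $\Z$. We set $a^+:=\max\{a,0\}$, $\exp_0(a):=a$ and $\exp_{k+1}(a):=e^{\exp_k(a)}$. The derivative of a function $\phi$ along a vector field $g$ is $g\phi$. A {\em descent rate} is a continuous function $\beta:[0,+\infty)^2\to[0,+\infty)$ such that each $\beta(\cdot,t)$ increases strictly from $0$ to $+\infty$ and each $\beta(\rho,\cdot)$, $\rho>0$, decreases strictly to $0$.

\section{Asymptotic controllability and control growth}\label{s2}
We first recall the notions of \cite{LM} for the target $\{0\}$. We then give a criterion for GAC and identify some systems for which moderate controls are enough.

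\subsection{Controls of prescribed growth}
\begin{definition}[GAC]
A pair $(x,u)$ is {\em admissible} if, for some $T_x\le+\infty$, one has $u\in L^\infty_{loc}([0,T_x),U)$, the function $x:[0,T_x)\to\R^n\setminus\{0\}$ solves \eqref{sys}, and $x(t)\to0$ as $t\to T_x$ in case $T_x<+\infty$. In that case we put $x(t):=0$ for $t\ge T_x$.

The system is {\em GAC} if there is a descent rate $\beta$ such that from every $\xi\ne0$ there starts an admissible pair with $|x(t)|\le\beta(|\xi|,t)$ for all $t\ge0$. It is {\em GAC with $U\cap\sigma$ controls} if these pairs can be chosen to satisfy \eqref{constraint} a.e.\ on $[0,T_x)$.
\end{definition}

\begin{definition}[$\sigma$-convergent pair]
A {\em gauge} is a continuous nonincreasing function $\sigma:(0,+\infty)\to(0,+\infty)$ with $\sigma(0^+)=+\infty$. An admissible pair is {\em $\sigma$-convergent} if $x(t)\to0$ as $t\to T_x$ and \eqref{constraint} holds a.e.\ on some interval $[T_0,T_x)$, $T_0<T_x$.
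\end{definition}

Every continuous function $\sigma':(0,+\infty)\to(0,+\infty)$ is dominated near zero by a gauge $\sigma$. If the system is GAC with $U\cap\sigma'$ controls, a $\sigma$-convergent pair then starts from every $\xi\ne0$. So it is enough to rule out $\sigma$-convergent pairs.

The same is true for feedbacks. A locally bounded map $K:\R^n\setminus\{0\}\to U$ is {\em sample stabilizing} if there is a descent rate $\beta$ with the following property. For $0<r<\rho$ and every partition $(t_i)$ of $[0,+\infty)$ of sufficiently small diameter, the controls $u=K(x(t_i))$ on $[t_i,t_{i+1})$ generate, from every $\xi$ with $0<|\xi|\le\rho$, an admissible pair with $|x(t)|\le\max\{\beta(|\xi|,t),r\}$.

\begin{proposition}\label{Pfeed}
Let $\sigma$ be a gauge. If a sample stabilizing feedback satisfies $|K(x)|\le\sigma(2|x|)$ near the origin, then a $\sigma$-convergent pair starts from every $\xi\ne0$.
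\end{proposition}
\begin{proof}
For a fine partition, the sampling trajectory from $\xi$ reaches the sphere of radius $|\xi|/2$. Until then it stays in the annulus $|\xi|/2\le|x|\le\beta(|\xi|,0)$, where $K$ is bounded. Taking the partition finer, we also get $|x(t)|\le2|x(t_i)|$ on each sampling interval, up to that time. Restart from the endpoint and iterate. The resulting trajectory tends to $0$, and eventually $|u(t)|\le\sigma(2|x(t_i)|)\le\sigma(|x(t)|)$.
\end{proof}

\subsection{A criterion for GAC}
By an {\em extended path} we mean a finite concatenation of solutions of
$$
y'=w_0f_0(y)+\sum_{i=1}^m w_if_i(y),
$$
each with constant $(w_0,w)\in[0,+\infty)\times U$. Up to parametrization, these are trajectories of the impulsive extension in \cite{LM}. The proof of the next lemma follows the covering argument of \cite[Theorem 2.5]{LM}.

\begin{lemma}\label{Lcrit}
Let $V:\R^n\to[0,+\infty)$ be continuous, proper and positive definite, and let $\omega:(0,+\infty)\to(0,+\infty)$ be nondecreasing, with $\omega(0^+)=0$. Assume that from every $\xi\ne0$ there starts an extended path $y:[0,S]\to\R^n$ with $|y|\le\omega(|\xi|)$ and $V(y(S))<V(\xi)$. Then \eqref{sys} is GAC.
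\end{lemma}
\begin{proof}
By stopping $y$ if $V$ drops to $V(\xi)/2$, we may assume that $y$ avoids the origin. Replace $w_0$ by $w_0+\varepsilon$, with $\varepsilon>0$ small. After a change of time, the perturbed path solves \eqref{sys} with the piecewise constant control $u_\xi=w/(w_0+\varepsilon)\in U$, on some interval $[0,T_\xi]$. By continuous dependence, there are an open neighborhood $O_\xi$ of $\xi$ and $\eta_\xi>0$ such that the trajectory generated by $u_\xi$ from any $\xi'\in O_\xi$ satisfies
$$
0<|x(t)|\le2\omega(2|\xi'|)\quad\forall t\in[0,T_\xi],\qquad V(x(T_\xi))\le V(\xi')-\eta_\xi .
$$
Cover each compact shell $\{2^{i-1}\le V\le2^i\}$, $i\in\Z$, by finitely many sets $O_\xi$. From $\xi_0\ne0$, apply the control of a set containing $\xi_0$ in the cover of its shell, call $\xi_1$ the endpoint, and iterate. The values $V(\xi_l)$ decrease. The number and the duration of the steps starting in a given shell are bounded independently of $\xi_0$. Hence $V(\xi_l)\to0$, and the time needed to pass from any level to any lower positive level is bounded in terms of those levels. After $\xi_l$, the trajectory stays in the ball of radius $2\omega\big(2\max\{|x|:V(x)\le V(\xi_l)\}\big)$.

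We have thus obtained admissible trajectories $x_{\xi_0}$ for which
$$
b(\rho,t):=\sup\{|x_{\xi_0}(\tau)|:\ 0<|\xi_0|\le\rho,\ \tau\ge t^+\},\qquad b(0,t):=0,
$$
is finite, is monotone in each variable, and tends to zero as $\rho\to0$ or $t\to+\infty$. It is dominated by the descent rate
$\rho e^{-t}+\int_1^2\int_0^1b(\alpha\rho,t-\tau)\,d\tau\,d\alpha$.
\end{proof}

\subsection{Systems with moderate control growth}
The following elementary facts are included for comparison. The scaling argument in (i) and (ii) is standard.

\begin{proposition}\label{Ptame}
Let \eqref{sys} be GAC. Then it is GAC with $U\cap\sigma$ controls, where, for suitable $C,N>0$,
\begin{itemize}
\item[(i)] $\sigma(r)=Cr$ if the system is $\dot x=Ax+Bu$;
\item[(ii)] $\sigma(r)=C$ if the system is $\dot x=Ax+\sum_iu_iB_ix$;
\item[(iii)] $\sigma(r)=r^{-N}$ for small $r$, if $n=1$ and $U$ is semialgebraic.
\end{itemize}
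\end{proposition}
\begin{proof}
By continuous dependence and compactness, there is $C_1$ such that every point of the unit sphere can be steered into $\{|x|\le1/2\}$ in time at most $C_1$, with $|u|\le C_1$ and $1/C_1\le|x|\le C_1$. If $(x,u)$ solves the system and $\rho>0$, then so does $(\rho x,\rho u)$ in case (i), and $(\rho x,u)$ in case (ii). Concatenating rescaled pairs proves (i) and (ii).

Let $n=1$ and write the system as $\dot x=f(x,u)$. For every $\xi\ne0$ there is $u\in U$ with $\xi f(\xi,u)<0$, since otherwise Gronwall's lemma would give $|x|\ge|\xi|$ on every trajectory from $\xi$. Thus
$$
m(r):=\max_{\xi=\pm r}\ \inf\{|u|:\ u\in U,\ \xi f(\xi,u)<0\}
$$
is finite and upper semicontinuous. It is semialgebraic, so it is bounded by a power of $1/r$ near zero \cite[Section 2.6]{BCR}. Choose a continuous $\sigma>m$ which equals $r^{-N}$ near zero. In a neighborhood of any $\xi\ne0$, some constant control with $|u|<\sigma(|x|)$ strictly decreases $|x|$. The construction in Lemma \ref{Lcrit}, carried out with these controls on short time intervals, gives (iii).
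\end{proof}

\section{Bilinear systems}\label{s3}
In this section we show that when the two types of input in Proposition \ref{Ptame}\,(i),\,(ii) occur together, no bound on $\sigma$ survives.

\subsection{Three oscillators and a filter}
Set
$$
D:=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad (a_0,a_1,a_2):=(0,1,1),\qquad\lambda_0:=1 .
$$
Given $\lambda_1,\lambda_2\in\R$, consider the system
\begin{equation}\label{bil}
\left\{\begin{aligned}
&\dot z_j=Dz_j+(a_j+\lambda_ju_1)Jz_j-u_2z_j,\qquad z_j\in\R^2,\quad j=0,1,2,\\
&\Big(\frac d{dt}+1\Big)^d v=u_2,
\end{aligned}\right.
\end{equation}
with state $x=(z_0,z_1,z_2,v,\dots,v^{(d-1)})\in\R^{6+d}$, in either of the two cases
\begin{equation}\label{cases}
d=1,\quad U=\R\times[0,+\infty),\qquad\text{or}\qquad d=3,\quad U=\R^2 .
\end{equation}
It has the form $\dot x=Ax+u_1B_1x+u_2(B_2x+b)$. If $z_j=|z_j|(\cos\theta_j,\sin\theta_j)\ne0$, then
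\begin{equation}\label{polar}
\frac d{dt}\log|z_j|=\sin^2\theta_j-u_2,\qquad \dot\theta_j=a_j+\lambda_ju_1+\sin\theta_j\cos\theta_j .
\end{equation}
We denote the total expansion rate by
$$
e(t):=\sin^2\theta_0(t)+\sin^2\theta_1(t)+\sin^2\theta_2(t).
$$
The role of the filter is to force the damping $u_2$ to be small on average when $x$ is small. The input $u_1$ must then keep $e$ small, which means keeping all three angles near $\pi\Z$ for most of the time. This is possible whenever the frequencies are independent.

\begin{proposition}\label{Pbil}
There is an absolute constant $C$ such that, if $1,\lambda_1,\lambda_2$ are linearly independent over $\Q$, system \eqref{bil}--\eqref{cases} is GAC with descent rate
\begin{equation}\label{beta}
\beta(\rho,t)=C\rho\Big(\exp(-t/4)+\frac1{1+\rho t}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Fix an initial point of norm $\rho>0$. If $z_j(0)=0$, then $z_j\equiv0$, and we let $\theta_j$ be any solution of the angular equation in \eqref{polar}.

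Let $0<\delta<1$. Whatever the current angles are, Kronecker's theorem gives $s\ge0$ such that all three numbers $\theta_j+s\lambda_j$ lie within $\delta$ of $\pi\Z$. Apply $u_1=s/\delta^3$ for a time $\delta^3$, and then $u_1=0$ for a time $\delta$. Since $|a_j+\sin\theta_j\cos\theta_j|\le3/2$, the angles stay within $4\delta$ of $\pi\Z$ during the second stage. The integral of $e$ over the two stages is therefore at most $3\delta^3+48\delta^3$. Do this successively with $\delta=1/7,1/8,1/9,\dots$. The durations have infinite sum, so we obtain $u_1\in L^\infty_{loc}([0,+\infty))$ with
$$
\int_0^{+\infty}e(t)\,dt\le51\sum_{l\ge7}l^{-3}<1 .
$$
Now take $u_2(t):=\rho/(1+\rho t)$. By \eqref{polar}, $|z_j(t)|\le3\rho/(1+\rho t)$. The fundamental matrix of the filter is $O(\exp(-t/2))$. Splitting the variation of constants integral at $t/2$ shows that the state of the filter is bounded by \eqref{beta} as well. If the trajectory reaches the origin, we stop it there.
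\end{proof}

\subsection{Choice of the frequencies}
Put $\eta:=2560^{-2}$. We choose $\lambda_1,\lambda_2$ so that, at every scale, at least one of them is almost rational.

\begin{lemma}\label{Lfreq}
For every gauge $\sigma$ there are $\lambda_1,\lambda_2\in(0,1/2)$ such that $1,\lambda_1,\lambda_2$ are linearly independent over $\Q$ and the following holds. For every $\varepsilon\in(0,\eta]$ there are $j\in\{1,2\}$ and integers $p,q$ with
\begin{equation}\label{approx}
0<p\le\frac q2,\qquad 320\,q\sqrt\varepsilon\le1,\qquad\Big|\lambda_j-\frac pq\Big|\,\sigma(\varepsilon/2)\le\frac18 .
\end{equation}
\end{lemma}
\begin{proof}
Let $q_1:=8$. Given $q_l$, set $\varepsilon_l:=(320q_l)^{-2}$ and choose a multiple $q_{l+1}$ of $q_l$ with
$$
q_{l+1}\ge(l+1)q_l,\qquad q_{l+1}\ge16\,\sigma(\varepsilon_l/2).
$$
Then $\varepsilon_1=\eta$ and $\varepsilon_l\downarrow0$. Let $j(l)\in\{1,2\}$ have the parity of $l$, and define $\lambda_j:=\sum_{j(l)=j}1/q_l$, so that $0<\lambda_j\le1/4$.

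For $\varepsilon\in(\varepsilon_{l+1},\varepsilon_l]$, take $j=j(l)$ and $q=q_l$, and let $p/q$ be the partial sum of $\lambda_j$ ending with $1/q_l$. The remainder is at most $2/q_{l+2}\le1/(8\sigma(\varepsilon_{l+1}/2))$, and \eqref{approx} follows.

Suppose that $m_1\lambda_1+m_2\lambda_2\in\Z$, with $m_1,m_2\in\Z$. Then $q_l\sum_{i>l}m_{j(i)}/q_i$ is an integer which tends to zero. Hence $\sum_{i>l}m_{j(i)}/q_i=0$ for all large $l$. Subtracting consecutive sums gives $m_1=m_2=0$.
\end{proof}

\begin{lemma}\label{Lhalf}
Let $\sigma,\lambda_1,\lambda_2$ be as in Lemma \ref{Lfreq} and let $\varepsilon\in(0,\eta]$. Let $\theta_0,\theta_1,\theta_2$ solve the angular equations in \eqref{polar} on a bounded interval $I$ with $|I|\ge640\sqrt\varepsilon$, and assume $|u_1|\le\sigma(\varepsilon/2)$ a.e.\ on $I$. Then
$$
|\{t\in I:\ e(t)\ge6\varepsilon\}|\ge|I|/2 .
$$
\end{lemma}
\begin{proof}
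Take $j,p,q$ as in \eqref{approx} and set $\chi:=q\theta_j-p\theta_0$. Almost everywhere on $I$,
$$
\frac{\dot\chi}q=1+\Big(\lambda_j-\frac pq\Big)u_1+\sin\theta_j\cos\theta_j-\frac pq\sin\theta_0\cos\theta_0\in\Big[\frac18,2\Big].
$$
If $e(t)<6\varepsilon$, then
$$
|\sin\chi|\le q|\sin\theta_j|+p|\sin\theta_0|\le\sqrt{(q^2+p^2)\,e(t)}<3q\sqrt\varepsilon,
$$
so $\chi(t)$ lies within $\delta:=5q\sqrt\varepsilon<1$ of $\pi\Z$. The interval $\chi(I)$ has length at most $2q|I|$. It therefore meets at most $q|I|+2$ of the intervals $[l\pi-\delta,l\pi+\delta]$, $l\in\Z$. The time spent by $\chi$ in each of them is at most $16\delta/q=80\sqrt\varepsilon$. Hence
$$
|\{t\in I:\ e(t)<6\varepsilon\}|\le80q\sqrt\varepsilon\,|I|+160\sqrt\varepsilon\le|I|/2 . \qedhere
$$
\end{proof}

\subsection{Main result}
\begin{theorem}\label{Tbil}
For every gauge $\sigma$ there are $\lambda_1,\lambda_2\in(0,1/2)$ such that, in both cases \eqref{cases}:
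\begin{itemize}
\item[(i)] system \eqref{bil} is GAC with the descent rate \eqref{beta};
\item[(ii)] no $\sigma$-convergent pair starts from a point at which $z_0,z_1,z_2$ are all nonzero.
\end{itemize}
In particular, the system is not GAC with $U\cap\sigma$ controls, and no sample stabilizing feedback satisfies $|K(x)|\le\sigma(2|x|)$ near the origin.
\end{theorem}
\begin{proof}
Choose $\lambda_1,\lambda_2$ by Lemma \ref{Lfreq}. Then (i) is Proposition \ref{Pbil}, and the last assertions follow from (ii) and Proposition \ref{Pfeed}. Suppose that $(x,u)$ is a $\sigma$-convergent pair with all $z_j(0)\ne0$. No $z_j$ vanishes on $[0,T_x)$, since it solves a linear homogeneous equation. Choose $T_0$ so that $|x|\le\eta$ and $|u|\le\sigma(|x|)$ a.e.\ on $[T_0,T_x)$. Fix $T\in(T_0,T_x)$. All level sets below are taken in $[T_0,T]$.

\vskip 0.2 truecm
{\em Step 1.} (Length of the excursions of $v$) Let $\varepsilon\in(0,\eta]$, and let $I$ be a connected component of $\{v>\varepsilon/2\}$ containing a time $t_*$ with $v(t_*)>\varepsilon$. Assume that $I$ contains neither $T_0$ nor $T$, so that $v=\varepsilon/2$ at both its endpoints. We claim that $|I|\ge640\sqrt\varepsilon$.

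If $d=1$, then $u_2\ge0$ gives $\dot v\ge-v$. Hence $|I|\ge\log2>640\sqrt\eta$. If $d=3$, then $\ddot v$ is a coordinate of $x$, so $|\ddot v|\le\eta$. Hence
$$
\frac\varepsilon2<v(t_*)-\frac\varepsilon2\le\frac{\eta|I|^2}8,
$$
and $|I|>2\sqrt{\varepsilon/\eta}\ge640\sqrt\varepsilon$.

\vskip 0.2 truecm
{\em Step 2.} (Comparison of distribution functions) By Step 1, outside a set of measure at most $1280\sqrt\varepsilon$, the set $\{v>\varepsilon\}$ is covered by components of $\{v>\varepsilon/2\}$ of length at least $640\sqrt\varepsilon$. On each such component $|x|\ge v>\varepsilon/2$, so $|u_1|\le\sigma(\varepsilon/2)$ a.e. Applying Lemma \ref{Lhalf} to each of them, we get
$$
|\{e\ge6\varepsilon\}|\ge\tfrac12\big(|\{v>\varepsilon\}|-1280\sqrt\varepsilon\big)\qquad\forall\varepsilon\in(0,\eta].
$$
Since $v\le\eta$, integration in $\varepsilon$ yields
\begin{equation}\label{cake}
\int_{T_0}^Te\,dt\ge6\int_0^\eta|\{e\ge6\varepsilon\}|\,d\varepsilon\ge3\int_{T_0}^Tv^+dt-2560\,\eta^{3/2}.
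\end{equation}

\vskip 0.2 truecm
{\em Step 3.} (Conclusion) We have $u_2=v+\dot\ell$, where $\ell:=v$ if $d=1$ and $\ell:=3v+3\dot v+\ddot v$ if $d=3$. In both cases $|\ell|\le7\eta$. By \eqref{polar} and \eqref{cake},
$$
\sum_{j=0}^2\log\frac{|z_j(T)|}{|z_j(T_0)|}=\int_{T_0}^T(e-3v)\,dt-3\big(\ell(T)-\ell(T_0)\big)\ge-1 .
$$
This holds for every $T\in(T_0,T_x)$, which contradicts $x(T)\to0$.
\end{proof}

\section{A single-input system in dimension three}\label{s4}
We now lower the dimension, at the expense of the degree. In the next example, the state can approach the origin, within an invariant region, only through three narrow windows. On a certain invariant surface one window is always shut, while the other two shut at two sequences of radii. When a radius of one sequence is very close to a radius of the other, the state must change window in a very short time.

\subsection{The system}
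For $x\in\R^3\setminus\{0\}$, set
$$
R:=|x|^2,\quad P:=x_1^2+x_2^2,\quad\kappa:=R-2x_3^2,\quad s:=1+\frac1R,\quad\zeta:=sx_3,\quad\psi:=s\zeta .
$$
Where $P>0$, let $\varphi\in\R/2\pi\Z$ be the polar angle of $(x_1,x_2)$ and put $\theta:=\varphi-\psi$. Define the polynomial vector fields
\begin{align*}
A(x)&:=R^2x+x_3(1+R)(R-3)\,(-x_2,x_1,0),\\
B(x)&:=R^2(-x_3x_1,-x_3x_2,P)+P(1+R)^2(-x_2,x_1,0).
\end{align*}
Direct differentiation gives $A\psi=x_3(1+R)(R-3)=A\varphi$ and $B\psi=P(1+R)^2=B\varphi$, and
\begin{equation}\label{table}
\begin{aligned}
A\theta&=0,& As&=-2R,& A\zeta&=x_3R(R-1),& A\kappa&=2R^2\kappa,\\
B\theta&=0,& Bs&=0,& B\zeta&=PR(1+R),& B\kappa&=-4x_3R^2P .
\end{aligned}
\end{equation}
For $(\lambda,\mu)\in\mathcal Q:=(\frac12,1)\times(-\frac1{32},\frac1{32})$, let
$$
\psi_0(s):=0,\qquad\psi_1(s):=-s,\qquad\psi_2(s):=\lambda s+\pi\mu,
$$
$$
H_j:=R^4\Big(64\big(\psi-\psi_j(s)\big)^2-\frac{x_2^2}R\Big),\qquad h:=\kappa H_0H_1H_2 .
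$$
Since $R^2\psi=x_3(1+R)^2$ and $R^2s=R(1+R)$, each $H_j$ is a polynomial of degree $10$. Our system, of degree at most $38$, is
\begin{equation}\label{three}
\dot x=h(x)A(x)+\big(\kappa(x)u-x_3\big)B(x),\qquad u\in\R .
\end{equation}
By \eqref{table}, $\theta$ is constant along its trajectories as long as $P>0$, and
\begin{equation}\label{sdot}
\dot s=-2Rh,\qquad\dot\kappa=\big(2R^2h-4x_3R^2Pu\big)\kappa+4x_3^2R^2P .
\end{equation}
In particular, the region $\{\kappa>0\}$, in which $P>0$, is forward invariant.

If $H_j\le0$, then $|\zeta-\psi_j(s)/s|\le1/8$. Consequently,
\begin{equation}\label{windows}
H_j>0\ \text{ unless }\ \zeta\in Y_j,\qquad Y_0:=[-\tfrac18,\tfrac18],\quad Y_1:=[-\tfrac98,-\tfrac78],\quad Y_2:=[\tfrac14,\tfrac54].
\end{equation}
These three intervals are disjoint. Finally,
\begin{equation}\label{kappa}
\kappa=R\Big(1-\frac{2R\,\zeta^2}{(1+R)^2}\Big)\ge R\Big(1-\frac{\zeta^2}2\Big),
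\end{equation}
so $\kappa>0$ whenever $\zeta\in Y_0\cup Y_1\cup Y_2$.

\begin{proposition}\label{P3}
Let $(\lambda,\mu)\in\mathcal Q$ satisfy
\begin{equation}\label{nonres}
\lambda k+\mu\notin\Z\qquad\text{for every integer }k\ge1 .
\end{equation}
Then system \eqref{three} is GAC.
\end{proposition}
\begin{proof}
We apply Lemma \ref{Lcrit} with $V=R$ and $\omega(\rho)=2\rho$. If $\kappa(\xi)<0$, then $h(\xi)<0$ by \eqref{windows} and \eqref{kappa}. A short arc with $u=0$ then decreases $R$.

For $s>1$ and $\theta\in\R/2\pi\Z$, let $L(s,\theta)$ be the set of points of $\{\kappa>0\}$ with these values of $s$ and $\theta$. It is an arc, parametrized by $\zeta$ in an open interval containing $(-\sqrt2,\sqrt2)$. By \eqref{table}, it is a single orbit of the control field $\kappa B$. Any two of its points are thus joined by an extended path, with $w_0=0$, along which $R$ is constant.

Let $p_j(s,\theta)$ be the point of $L(s,\theta)$ where $\psi=\psi_j(s)$. At this point $H_j=-R^3P\sin^2(\theta+\psi_j(s))$, and the other three factors of $h$ are positive. The three numbers $\sin(\theta+\psi_j(s))$ cannot all vanish. Otherwise $s=\pi k$ for an integer $k\ge1$ and $\lambda k+\mu\in\Z$, against \eqref{nonres}. So $h(p_j(s,\theta))<0$ for some $j$, and a short arc with $u=0$ from that point, say of duration $\tau$, decreases $R$. This settles the case $\kappa(\xi)>0$.

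If $\kappa(\xi)=0$, then $P=x_3^2>0$ at $\xi$. Let $s,\theta$ be the values at $\xi$, and choose $j,\tau$ as above. By \eqref{sdot}, a very short arc with $u=0$ leads from $\xi$ to $L(s',\theta)$, with $s'$ as close to $s$ as we wish. Move to $p_j(s',\theta)$ and apply $u=0$ for the time $\tau$. By continuity in $s'$, the final value of $R$ is less than $R(\xi)$.
\end{proof}

\subsection{The cost of changing window}
\begin{proposition}\label{Pcost}
There is an absolute constant $c_0>0$ with the following property. Let $(\lambda,\mu)\in\mathcal Q$, and let $x$ be a trajectory of \eqref{three} on $[0,T]$, with bounded control $u$ and $x(0)=(\rho,0,0)$, $\rho>0$. If $k$ is an integer such that
$$
\rho^{-2}+2\le\pi k\le|x(T)|^{-2},\qquad0<\|\lambda k+\mu\|_\Z\le\tfrac17,
$$
then
$$
1+\|u\|_{L^\infty(0,T)}\ge\frac{c_0}{k^8\,\|\lambda k+\mu\|_\Z}.
$$
\end{proposition}
\begin{proof}
{\em Step 1.} (Two nearby levels) At the initial point $\kappa>0$ and $\theta=0$, so the same holds along the whole trajectory. Hence $x_2^2/R\le\sin^2\psi$, and in particular $H_0\ge0$. Let $p$ be the integer nearest to $\lambda k+\mu$, and set
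$$
s_1:=\pi k,\qquad s_2:=\pi(p-\mu)/\lambda .
$$
Then $\psi_j(s_j)\in\pi\Z$ for $j=1,2$, and
\begin{equation}\label{gap}
0<|s_1-s_2|\le2\pi\|\lambda k+\mu\|_\Z<1 .
\end{equation}
From $|\sin\psi|\le|\psi-\psi_j(s_j)|\le|\psi-\psi_j(s)|+|s-s_j|$ we obtain, along the trajectory,
\begin{equation}\label{shut}
H_j\ge-2R^4(s-s_j)^2,\qquad j=1,2 .
\end{equation}
By hypothesis, $s(0)\le s_1-1$ and $s(T)\ge s_1+1$. Let $\tau^+$ be the first time at which $s=\max\{s_1,s_2\}$, and let $\tau^-$ be the last time before $\tau^+$ at which $s=\min\{s_1,s_2\}$. On $(\tau^-,\tau^+)$, $s$ lies strictly between $s_1$ and $s_2$. Rename these two times $\tau_1,\tau_2$, so that $s(\tau_j)=s_j$.

\vskip 0.2 truecm
{\em Step 2.} (Each level forces the other window) We claim that $\zeta(\tau_1)\in Y_2$ and $\zeta(\tau_2)\in Y_1$. If $\zeta(\tau_1)\notin Y_2$, then $\kappa H_0H_2\ge0$ near $\tau_1$. By \eqref{sdot} and \eqref{shut}, $\dot s\le C|s-s_1|$ near $\tau_1$, for some $C$. By Gronwall's lemma, $s$ can then neither reach $s_1$ from below at time $\tau_1$, nor rise above $s_1$ immediately after that time. This contradicts $\tau_1\in\{\tau^-,\tau^+\}$. The second claim follows by exchanging the indices $1$ and $2$.

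\vskip 0.2 truecm
{\em Step 3.} (Duration of the transfer) By Step 2, there is an interval $I\subset[\tau^-,\tau^+]$ during which $\zeta$ stays in $[-\frac34,-\frac14]$ and passes from one endpoint to the other. On $I$ we have $|\psi-\psi_j(s)|\ge s/4$ for $j=0,1,2$. Therefore $H_j\ge R^4(4s^2-1)\ge3R^2$, while $\kappa\ge R/2$ by \eqref{kappa}. Moreover, $1/s_1\le R\le1$ on $I$, because $|s-s_1|<1$ and $s_1\ge\pi$. Thus $\dot s\le-R^8\le-s_1^{-8}$ on $I$. As $s$ stays between $s_1$ and $s_2$, it follows that
$$
|I|\le s_1^8\,|s_1-s_2| .
$$
On the other hand, \eqref{table} gives $|\dot\zeta|\le C_0(1+|u|)$ when $R\le1$, with $C_0$ independent of $(\lambda,\mu)\in\mathcal Q$. Hence $\frac12\le C_0(1+\|u\|_{L^\infty(I)})|I|$, and \eqref{gap} gives the result.
\end{proof}

\subsection{A lower bound at every scale}
\begin{lemma}\label{Lpar}
For every function $\delta:\{1,2,\dots\}\to(0,+\infty)$ there are $(\lambda,\mu)\in\mathcal Q$ satisfying \eqref{nonres} and positive integers $k_1<k_2<\cdots$ such that $\|\lambda k_l+\mu\|_\Z\le\delta(k_{l+1})$ for all $l$.
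\end{lemma}
\begin{proof}
Let $\Lambda(k,p)$ be the line $\{\lambda k+\mu=p\}$. We construct nested open discs $D_l$ centered on lines $\Lambda(k_l,p_l)$. Start with $(k_1,p_1)=(3,2)$ and a disc $D_1\subset\mathcal Q$ centered at $(2/3,0)$.

Given $D_l$, choose a point of $D_l\cap\Lambda(k_l,p_l)$ with rational abscissa $p/q$, $q\ge1$. It also lies on $\Lambda(k_{l+1},p_{l+1})$, where $k_{l+1}:=k_l+q$ and $p_{l+1}:=p_l+p$. So the open set
$$
O_l:=\{(\lambda,\mu)\in D_l:\ |\lambda k_l+\mu-p_l|<\delta(k_{l+1})\}
$$
contains a segment of this new line. Only finitely many lines $\Lambda(k,p')$ with integers $1\le k\le k_l$ and $p'$ meet $D_l$, and none of them is the new line. We can therefore choose a disc $D_{l+1}$, centered on the new line, whose closure lies in $O_l$ and misses all of them. Any point of $\bigcap_lD_l$ has the required properties.
\end{proof}

\begin{theorem}\label{T3}
For every gauge $\sigma$ there is $(\lambda,\mu)\in\mathcal Q$ such that system \eqref{three} is GAC and the following holds. For each $\rho>0$ there is $r_0>0$ such that, for all $r\in(0,r_0)$, every trajectory with $x(0)=(\rho,0,0)$ and $|x(T)|=r$ has
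\begin{equation}\label{allr}
\|u\|_{L^\infty(0,T)}>\sigma(r).
\end{equation}
In particular, no $\sigma$-convergent pair starts from $(\rho,0,0)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{Lpar} with
$$
\delta(k):=\min\Big\{\frac17,\ \frac{c_0}{k^8\big(1+\sigma((\pi k)^{-1/2})\big)}\Big\}.
$$
The system is GAC by Proposition \ref{P3}. For all small $r$, there is $l$ with $\rho^{-2}+2\le\pi k_l\le r^{-2}<\pi k_{l+1}$. Proposition \ref{Pcost} gives
$$
1+\|u\|_{L^\infty(0,T)}\ge\frac{c_0}{k_l^8\,\delta(k_{l+1})}>1+\sigma\big((\pi k_{l+1})^{-1/2}\big)\ge1+\sigma(r).
$$
Finally, since $\sigma(0^+)=+\infty$, a $\sigma$-convergent pair would violate \eqref{allr} for small $r$, with $T$ the first time at which $|x|=r$.
\end{proof}

The theorem carries over to every dimension $n>3$ by adding the equations $\dot x_i=-x_i$, $i>3$. The enlarged system is still GAC, because $\dot R=2R^3h$ prevents the first three coordinates from reaching zero in finite time.

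\begin{remark}\label{Rfeed}
For the system of Theorem \ref{T3}, every sample stabilizing feedback $K$ satisfies
$$
\sup_{r\le|x|\le1}|K(x)|>\sigma(r)\qquad\text{for all small }r .
$$
Indeed, choose $\rho<1$ with $\beta(\rho,0)\le1$, and apply \eqref{allr} to a finely sampled trajectory from $(\rho,0,0)$, stopped when it first reaches radius $r$.

There is a corresponding limit to the construction in \cite[Proposition 4.4]{LM}, which selects a sample stabilizing feedback $(\hat w_0,\hat w)$ for the impulsive extension with $\hat w_0+|\hat w|=1$ and $\hat w_0>0$. The sampling trajectories of such a feedback are reparametrized trajectories of \eqref{three}, with control values $\hat w/\hat w_0$. The same argument gives $\inf_{r\le|x|\le1}\hat w_0(x)<1/\sigma(r)$ for all small $r$.
\end{remark}

\section{Planar examples}\label{s5}
In the plane we use no arithmetic. The control field is a center with extremely elongated orbits. The drift points inward near the innermost part of each orbit and outward on the outer part, which must therefore be crossed at very high speed.

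\vskip 0.2 truecm
Fix an integer $k\ge1$. For $x\in\R^2$, set $R:=|x|^2$ and
$$
\Pi:=\prod_{j=1}^k\big(R^{j+1}+x_1^{2j}\big),\qquad g(x):=\Pi\,\Big((-x_2,x_1)-\sum_{j=1}^k\frac{x_1^{2j-1}x_2}{R^{j+1}+x_1^{2j}}\,x\Big).
$$
Consider the system, polynomial with integer coefficients,
\begin{equation}\label{two}
\dot x=(1+u)\,g(x)+\Pi\,(x_1^2-R^3)\,x,\qquad u\in[0,+\infty).
\end{equation}
Let $\varphi$ be the polar angle and $c:=\cos^2\varphi=x_1^2/R$. Off the origin we have $g\varphi=\Pi>0$ and $g\log R=a(R,c)\,gc$, with $a$ as below. Hence the orbits of $g$ follow the solutions of
\begin{equation}\label{orbit}
\frac{d\log R}{dc}=a(R,c):=\sum_{j=1}^k\frac{c^{j-1}}{R+c^j},\qquad c\in[0,1],\quad R>0 .
\end{equation}

\begin{lemma}\label{Lcenter}
Every solution of \eqref{orbit} extends to a positive solution on $[0,1]$. For $x\ne0$, let $V(x)$ be the value at $c=0$ of the solution through $(c(x),R(x))$. Then $V$ is smooth off the origin, $gV=0$, and:
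\begin{itemize}
\item[(i)] $V\le R\le V+kc$, and $R\le\Theta(V)$ for an increasing bijection $\Theta$ of $(0,+\infty)$;
\item[(ii)] $G:=\langle\nabla V,x\rangle/(2V)$ satisfies $1\le G\le R/V$;
\item[(iii)] $V(x)\le\big(\exp_k(1/|x|)\big)^{-2}$ if $c(x)\ge1/2$ and $|x|$ is small enough.
\end{itemize}
\end{lemma}
\begin{proof}
{\em Step 1.} (Existence on $[0,1]$) Since $0<Ra\le k$ and $ca\le k$, every solution exists on $(0,1]$. Put $X:=-\log c\ge0$ and $Z_j:=\log(c^j/R)$ for $0\le j\le k$. Thus $Z_0=-\log R$ and $Z_{j-1}=Z_j+X$. Equation \eqref{orbit} gives
\begin{equation}\label{Z}
\frac{dZ_j}{dX}=\sum_{j<i\le k}\frac1{1+e^{-Z_i}}-\sum_{1\le i\le j}\frac1{1+e^{Z_i}} .
\end{equation}
Suppose that $e^{Z_i}$ is integrable on $[0,+\infty)$ for all $i>j$, a condition which is empty for $j=k$. Then the first sum is integrable, so $Z_j$ is bounded above. If $j\ge1$, the second sum is then bounded below by a positive constant. Hence $Z_j\to-\infty$ at least linearly, and $e^{Z_j}$ is integrable too. By downward induction, $Z_0$ is bounded above. So $R$ has a positive limit as $c\to0$.

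\vskip 0.2 truecm
{\em Step 2.} (Proof of (i) and (ii)) By Step 1, $V$ is a well defined smooth first integral of $g$. The map $\Theta$ sending the value of a solution at $c=0$ to its value at $c=1$ is an increasing bijection. Together with $0<dR/dc\le k$, this gives (i). The function $G$ is the derivative of $\log V$ with respect to $\log R$ at fixed $c$. By the variational equation, $G=\exp\int_0^c(-R\,\partial_Ra)$, with the integral taken along the solution. Since $0\le-R\,\partial_Ra\le a$ and $\exp\int_0^ca=R/V$, we get (ii).

\vskip 0.2 truecm
{\em Step 3.} (Proof of (iii)) Start from a point $x$ with $c\ge1/2$ and $R<2^{-k}$. There $e^{Z_j}\ge2^{-k}|x|^{-2}>1$ for every $j$. For $1\le j\le k$, let $X_j$ be the first subsequent value of $X$ at which $Z_j=0$. It exists by Step 1, and $X_k<\dots<X_1$. Since $Z_i\ge Z_j$ for $i\le j$, \eqref{Z} implies $de^{Z_j}/dX\ge-k$. Using also $Z_{j-1}(X_j)=X_j$, we find
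$$
X_k\ge\frac{2^{-k}|x|^{-2}-1}k,\qquad X_{j-1}\ge\frac{e^{X_j}-1}k\quad(2\le j\le k).
$$
For large $E$ one has $(e^{2E}-1)/k\ge2e^E$. So, for small $|x|$, downward induction gives $X_j\ge2\exp_{k-j}(1/|x|)$. Finally, $-\log V(x)\ge Z_0(X_1)=X_1$, which proves (iii).
\end{proof}

\begin{theorem}\label{T2}
For every $k\ge1$, system \eqref{two} is GAC, but it has no $\sigma$-convergent pair for the gauge $\sigma(r)=\exp_k(1/r)$.
\end{theorem}
\begin{proof}
Set $V(0):=0$. By Lemma \ref{Lcenter}\,(i), $V$ is continuous, proper and positive definite. Along trajectories of \eqref{two},
\begin{equation}\label{Vdot}
\dot\varphi=(1+u)\Pi>0,\qquad\frac d{dt}V^{-3}=-6\,G\,V^{-3}\,\frac{x_1^2-R^3}{1+u}\,\dot\varphi .
\end{equation}
From any $\xi\ne0$, follow the closed orbit of $g$ until $x_1=0$. This is an extended path with $w_0=0$, on which $V$ is constant and $R\le\Theta(|\xi|^2)$. By \eqref{Vdot}, a short arc with $u=0$ then decreases $V$. Lemma \ref{Lcrit}, with $\omega(\rho)=2\sqrt{\Theta(\rho^2)}$, shows that the system is GAC.

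Now suppose that $(x,u)$ is $\sigma$-convergent. After discarding an initial interval, we may assume that $|x|$ stays as small as we wish and that $0\le u\le E:=\exp_k(1/|x|)$ a.e.

Where $x_1^2<R^3$, we have $c<R^2$. Lemma \ref{Lcenter} then gives $R\le V+kR^2$, whence $R\le2V$ and $G\le2$. Elsewhere, the derivative of $V^{-3}$ is nonpositive. So $\frac d{dt}V^{-3}\le96\,\dot\varphi$ almost everywhere.

Where $c\ge1/2$, we have $x_1^2-R^3\ge R/4$, $G\ge1$, $1+u\le2E$ and $V^{-3}\ge E^6$. There,
$$
\frac d{dt}V^{-3}\le-\frac34\,RE^5\,\dot\varphi\le-96\,\dot\varphi .
$$
In any interval of angles, the measure of $\{\cos^2\varphi<1/2\}$ exceeds that of its complement by at most $\pi/2$. Since $\varphi$ is increasing, $V^{-3}$ never exceeds its initial value by more than $48\pi$. As $V\le R$, this contradicts $x(t)\to0$.
\end{proof}

\end{document}
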